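# A Randomized Dimension-Free Algorithm for Well-Conditioned Polynomial Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study systems $F(x)=0$ of $n\ge3$ real polynomial equations of degree at most $d$ in $n$ unknowns. We assume that the Jacobian has condition number at most $k$ at every point of a connected component of $\{\|F\|<R\}$, and that a point of this component with residual at most $(1-\theta)R$ is given. No bound on second derivatives and no lower bound on the Jacobian is assumed. We prove that the component contains exactly one solution. In exact real arithmetic, a randomized algorithm finds it to relative error and relative residual $\varepsilon$ with an expected $O(\log\frac1\varepsilon)+\mathrm{poly}(k,d,\log\frac2\theta)$ evaluations and linear solves of fixed accuracy. The bound holds in arbitrary norms and depends neither on $n$ nor on the coefficients. In the Euclidean norm it gives $O(k\log\frac1\varepsilon)+\mathrm{poly}(k,d,\log\frac2\theta)$ evaluations and matrix-vector products, and the first term is optimal already for linear systems. For quadratic systems, the same assumption bounds the second derivative, and a deterministic method suffices.

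**Index Terms**—Computational complexity, polynomial systems of equations, condition number, continuation methods, randomized algorithms.

## 1 INTRODUCTION

The number of iterations needed to solve a linear system is controlled by the condition number $k$ of its matrix. Conjugate gradients on the normal equations reduce the residual by a factor $\varepsilon$ with $O(k\log\frac1\varepsilon)$ matrix-vector products, whatever the dimension and the entries [2]. In high dimension no method, even a randomized one, has a better order [3], [4]. A well-conditioned linear system can thus be solved to fixed accuracy in time proportional to its size.

Bianchini, Fanelli, and Gori [1] proposed that this should extend to nonlinear systems, with $k$ the condition number of the Jacobian. Their canonical gradient descent needs two further constants, namely an upper bound on the Hessian of the error function and a lower bound on its gradient. For linear systems they reduce both to $k$. For quadratic systems they can only estimate them, and they point out the difficulty of relating the residual to the error uniformly. This leaves open whether conditioning by itself makes a polynomial system easy.

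Later bounds also involve additional constants. Damped Newton and Gauss-Newton methods need about $H\|F(x_0)\|/\sigma^2$ steps before converging quadratically, where $H$ is a Lipschitz constant of the Jacobian and $\sigma$ is a uniform lower bound on its singular values [5], [6]. Yudin and Gasnikov [7] show that this count is optimal for methods of Gauss-Newton type on smooth, possibly underdetermined, systems. For polynomial systems, Shub and Smale [8] bound the cost of continuation by a different condition number, which compares the inverse Jacobian with the norm of all the coefficients. That line of work has led to polynomial average cost for random complex systems [9], [10]. Neither quantity is bounded in terms of $k$ and the degree: a cubic system with $k=3$ can have an arbitrarily small Jacobian on its Newton path (Section 5.1).

In geometry, a pointwise bound on the condition number is known as quasiconformality. Zorich [11] proved that a local homeomorphism of $\mathbb R^n$, $n\ge3$, with such a bound on the whole space is invertible. Dimension-free distortion estimates for Euclidean quasiconformal maps were recently obtained in [12]. These results describe the geometry of the map, while our concern is the cost of inverting it.

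In this paper we show that, for polynomial systems in $n\ge3$ unknowns, conditioning is sufficient. Suppose that the condition number is at most $k$ on the component of $\{\|F\|<R\}$ that contains the starting point, and that the initial residual is at most $(1-\theta)R$. The expected cost of our randomized algorithm is then that of solving a linear system to the same accuracy by iterative refinement, up to an absolute factor, plus a term polynomial in $k$, the degree, and $\log(2/\theta)$ (Theorem 3.2). When these parameters and the accuracy are fixed and the norms are Euclidean, the number of arithmetic operations is linear in the size of the system (Corollary 3.1). This is the notion of optimality used in [1]. We know of no earlier bound for this class that is independent of both the dimension and the coefficients.

The proof rests on a volume count. Markov's inequality and conditioning force every ball on which $F$ varies appreciably to have an image of large volume. The relevant region is therefore covered by $\mathrm{poly}(k,d)^n$ such balls. This number is exponential, but the cost of a random continuation path depends only on its $n$th root.

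Several ingredients are classical. Avoiding critical values with a random path goes back to Smale [13], and quantitative estimates of near-critical values to Yomdin [14]. The multiple Newton step of our final phase is Schröder's [15]. Renegar [16] obtained doubly logarithmic dependence on the accuracy for clustered zeros in one variable.

Section 2 develops the geometry of well-conditioned systems, and Section 3 gives the algorithm and its complexity. Section 4 treats quadratic systems, Section 5 contains two examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 WELL-CONDITIONED BASINS

Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, where $d\ge2$, and let $J$ be its Jacobian. Fix any norm $|\cdot|$ for the unknowns and any norm $\|\cdot\|$ for the residuals. Their open balls are $B(x,r)$ and $D(y,t)$, respectively. Induced operator norms are also written $\|\cdot\|$, and $\sigma(x)=1/\|J(x)^{-1}\|$. Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ are absolute.

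**Definition 2.1.** *A $k$-conditioned basin of level $R$ is a connected component $\Omega$ of $\{x:\|F(x)\|<R\}$ on which $J$ is invertible and*
$$\|J(x)\|\,\|J(x)^{-1}\|\le k.$$

The definition does not require $\Omega$ to be bounded or convex, or to contain a solution. It does not compare Jacobians at different points. From now on $\Omega$ is such a basin, and
$$a=8kd^2,\qquad Q=\exp(19a^3),\qquad W=Q^{d+1}.$$
Only the logarithms of $Q$ and $W$ will enter the cost.

We use Markov's inequality in normed spaces [17]: every polynomial map $P$ of degree at most $d$ satisfies
$$\max_{\bar B(x,r)}\|DP\|\le \frac{d^2}{r}\max_{\bar B(x,r)}\|P\|. \tag{1}$$
The vector-valued form follows from the scalar one by applying linear functionals.

Let $\mu$ and $\nu$ be the Lebesgue measures normalized by $\mu(B(0,1))=\nu(D(0,1))=1$. The factor $\Delta(x)$ by which $J(x)$ multiplies volumes satisfies
$$(\|J(x)\|/k)^n\le\sigma(x)^n\le\Delta(x)\le\|J(x)\|^n,\qquad x\in\Omega. \tag{2}$$

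**Definition 2.2.** *For $t>0$, let $s_t(x)$ be the unique $s>0$ such that*
$$s\max_{\bar B(x,s)}\|J\|=t.$$
*The ball $C_t(x)=B(x,s_t(x))$ is called a cell. A point $x\in\Omega$ is $\tau$-flat if $\|J(z)-J(x)\|\le\sigma(x)/10$ whenever $|z-x|\le5\tau/\sigma(x)$.*

Near a $\tau$-flat point, Newton's method corrects residuals of size $\tau$ (Lemma 3.1).

**Lemma 2.1.** *The function $s_t$ is bounded and 1-Lipschitz. If $x\in\Omega$, $\|F(x)\|+t\le R$, and $s=s_t(x)$, then:*

*(a) $C_t(x)\subset\Omega$, $F(C_t(x))\subset D(F(x),t)$, and $\int_{C_t(x)}\Delta\,d\mu\ge(t/a)^n$;*

*(b) $s_t(z)\ge s/(2d^2)$ for every $z\in C_t(x)$;*

*(c) if $z\in C_t(x)$ and $\|J(z)\|\ge\xi t/s$ with $0<\xi\le1$, then $z$ is $(\xi^2t/a^2)$-flat.*

**Proof.** See the Appendix. □

**Theorem 2.1 (Existence and uniqueness).** *$F$ maps the basin $\Omega$ diffeomorphically onto $D(0,R)$. In particular, $\Omega$ contains exactly one solution $\hat x$.*

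**Proof.** See the Appendix. □

We write $g:D(0,R)\to\Omega$ for the inverse. The next lemma is the volume count mentioned in the Introduction.

**Lemma 2.2.** *If $u,t>0$ and $\|c\|+u+t\le R$, then $g(\bar D(c,u))$ is covered by at most $(3a(1+u/t))^n$ cells $C_t(x_i)$ with centers in $g(\bar D(c,u))$.*

**Proof.** See the Appendix. □

Its first consequence is that preimages of balls have bounded eccentricity. This is a counterpart, for polynomial maps and arbitrary norms, of the distortion estimates in [12], which also use volumes and averages along segments.

**Lemma 2.3.** *If $t>0$, $\|c\|+3t\le R$, and $x,x'\in g(\bar D(c,t))$, then $|x-x'|\le Q\,s_t(x)$.*

**Proof.** See the Appendix. □

We can now relate the residual to the error. Expand $F(\hat x+v)=\sum_{j=1}^dP_j(v)$, with $P_j$ homogeneous of degree $j$, and set
$$p_j=\max_{|v|=1}\|P_j(v)\|,\qquad M(r)=\sum_{j=1}^dp_jr^j.$$
The function $M$ is strictly increasing, and
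$$c^dM(r)\le M(cr)\le cM(r),\qquad 0\le c\le1. \tag{3}$$

**Theorem 2.2 (Residual and error).** *If $x\in\Omega$ and $\|F(x)\|\le R/3$, then*
$$\|F(x)\|\le M(|x-\hat x|)\le W\|F(x)\|. \tag{4}$$
*Consequently, for such $x$ and every $x_0\in\Omega\setminus\{\hat x\}$,*
$$\min\left\{1,\frac{|x-\hat x|}{|x_0-\hat x|}\right\}^d\le W\,\frac{\|F(x)\|}{\|F(x_0)\|}.$$

**Proof.** See the Appendix. □

**Remark 2.1.** Without conditioning, the exponent in such an inequality can be as large as $d^n$, as for the map $(x_1^d,\;x_1-x_2^d,\;\dots,\;x_{n-1}-x_n^d)$.

The second consequence of Lemma 2.2 takes the place of the Hessian and gradient bounds of [1]. Such bounds can fail at particular points, but they hold at the solution for a random right-hand side.

**Theorem 2.3 (Most points are flat).** *Let $t>0$ and $\|c\|+2t\le R$, and let $Y$ be uniformly distributed in $D(c,t)$. For every $\tau>0$,*
$$\Pr\{g(Y)\text{ is not }\tau t\text{-flat}\}\le(6a^2\sqrt\tau)^n.$$

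**Proof.** See the Appendix. □

A path with steps of relative size $\tau$ visits about $1/\tau$ points per scale. The sum of their failure probabilities is of order $\tau^{n/2-1}$, which tends to zero with $\tau$ when $n\ge3$.

## 3 RANDOM CONTINUATION

Assume that $n\ge3$. We are given $k$, $d$, $R$, a number $\theta\in(0,1)$, and a point $x_0\in\Omega$ with $\|F(x_0)\|\le(1-\theta)R$.

We work in exact real arithmetic, with comparisons and radicals. We may evaluate the residual norm and draw uniform points from its unit ball. A *basic step* is one of the following:

- an evaluation of $F$;
- a product $J(x)v$;
- a call $\mathrm{SOLVE}(x,b)$ at a point $x\in\Omega$, which returns any $v$ with $\|J(x)v-b\|\le\|b\|/5$.

The first lemma is a standard estimate for inexact Newton steps [20].

**Lemma 3.1.** *Let $x\in\Omega$ be $\tau$-flat, let $z\in\Omega$, and suppose that $F(z)$ and $y$ lie in $\bar D(F(x),\tau)$. If $v=\mathrm{SOLVE}(z,y-F(z))$, then*
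$$\|F(z+\lambda v)-y\|\le(1-\lambda/2)\|F(z)-y\|,\qquad 0\le\lambda\le1.$$

**Proof.** See the Appendix. □

Nothing is assumed outside $\Omega$, so the algorithm must check that it does not leave the basin. The *grid* of a segment consists of the $2d^2+1$ nodes that divide it into $2d^2$ equal parts. Every point is within a fraction $1/(4d^2)$ of the length from a node. By (1), each polynomial map $P$ of degree at most $d$ therefore satisfies
$$\max_{\text{segment}}\|P\|\le2\max_{\text{grid}}\|P\|. \tag{5}$$

Our first procedure divides the residual by four. It moves along a coordinate line to a point where the Jacobian is not too small, and then follows the preimage of a random segment. Its schedule is fixed in advance:
$$\lambda_*=\theta Q^{-5},\qquad L=\log(2/\lambda_*),\qquad h=(10^6La^6)^{-2},$$
$$\lambda_0=0,\qquad\lambda_i=\min\{1,\ \lambda_{i-1}+h(\lambda_{i-1}+\lambda_*)\}.$$
Let $m$ be the first index with $\lambda_m=1$. Since $\lambda_i+\lambda_*=\lambda_*(1+h)^i$ for $i<m$, we have $m\le3L/h$.

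**Algorithm 1:** REDUCE

**Input:** A point $x\in\Omega$ with $0<t=\|F(x)\|\le(1-\theta)R$.

**Output:** A point of $\Omega$ with residual at most $t/4$.

1. Let $e$ be the first coordinate vector and $u=\theta t/4$. Find the coefficients of $F(x+\lambda e)-F(x)=\sum_{j=1}^dc_j\lambda^j$ by interpolation. Choose $\ell>0$ with $\max_j\|c_j\|\ell^j=u/d$.
2. Let $z_0$ maximize $\|J(z)e\|$ over the grid of $[x,x+\ell e]$, and set $y_0=F(z_0)$.
3. Draw $Y$ uniformly from $D(0,t/8)$.
4. **For** $i=1,\dots,m$:
   - set $y_i=y_0+\lambda_i(Y-y_0)$ and $\delta_i=4th(\lambda_{i-1}+\lambda_*)$;
   - set $z_i=z_{i-1}+\mathrm{SOLVE}(z_{i-1},\,y_i-F(z_{i-1}))$;
   - **if** $\|F-y_i\|>\delta_i$ at a node of the grid of $[z_{i-1},z_i]$, go back to line 3.
5. **Return** $z_m$.

**Theorem 3.1.** *For $n\ge3$, all accepted iterates of Algorithm 1 lie in $\Omega$, and its output has residual at most $t/4$. Each draw of $Y$ leads to line 5 with probability at least $1/2$. The expected number of basic steps is $O(d^2a^{21}\log^3(2/\theta))$.*

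**Proof.** See the Appendix. □

### 3.1 Reaching High Precision

Repeating Algorithm 1 already gives a dimension-free method. However, its cost is the product of $\log(1/\varepsilon)$ and a large polynomial. We now turn the product into a sum.

At most distances from $\hat x$, one term $P_j$ dominates the expansion of $F$. By Euler's identity, $j$ times the Newton step then lands very close to $\hat x$. The dominant term changes only at the breakpoints of the convex piecewise linear function
$$\ell\mapsto\max_{j:\,p_j>0}(\log p_j+j\ell).$$
Let $\mathcal T$ be the set of these breakpoints, which has at most $d-1$ elements. Define
$$\Lambda=4\log W,\qquad \varrho(x)=M^{-1}(\|F(x)\|),\qquad \chi(x)=\operatorname{dist}(\log\varrho(x),\mathcal T),$$
with $\chi=\infty$ if $\mathcal T$ is empty. The quantities $\mathcal T$, $\varrho$, and $\chi$ are used only in the analysis.

**Lemma 3.2.** *Let $x\in\Omega$ satisfy $0<\|F(x)\|\le R/(4W)$ and $\chi(x)\ge2\Lambda$. Suppose that $\|J(x)w-F(x)\|\le\eta\|F(x)\|$, where $0\le\eta\le e^{-2\Lambda}$. Then, for some $j\in\{1,\dots,d\}$, we have $\|F\|\le R/4$ on $[x,x-jw]$ and*
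$$\varrho(x-jw)\le\max\{\eta,e^{-\chi(x)}\}^{1/2}\,\varrho(x).$$

**Proof.** See the Appendix. □

Let $U=\log(W/\varepsilon)$ and $T=\lceil4\Lambda d^2\rceil+\lceil U/\Lambda\rceil$. The following algorithm stops at once if its current point has zero residual.

**Algorithm 2:** Random continuation with multiple Newton steps

**Input:** The point $x_0$ and an accuracy $\varepsilon\in(0,1/4)$.

**Output:** A point of $\Omega$ with relative error and relative residual at most $\varepsilon$.

1. Set $x=x_0$. **While** $\|F(x)\|>R/(4W)$, replace $x$ by REDUCE$(x)$.
2. **Repeat** $T$ times:
   - starting from $w=0$, perform $\lceil2\Lambda\rceil$ updates $w\leftarrow w+\mathrm{SOLVE}(x,F(x)-J(x)w)$;
   - for $j=1,\dots,d$, call $x-jw$ *admissible* if $\|F\|\le R/4$ on the grid of $[x,x-jw]$ and $\|F(x-jw)\|\le\|F(x)\|/4$;
   - replace $x$ by an admissible point of least residual or, if there is none, by REDUCE$(x)$.
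3. **Return** $x$.

**Theorem 3.2 (Main theorem).** *Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge3$, be polynomial of degree at most $d$. Let $\Omega$ be a $k$-conditioned basin of level $R$, for any pair of norms, and let $x_0\in\Omega$ satisfy $\|F(x_0)\|\le(1-\theta)R$. Put*
$$\Gamma=(kd^2)^{27}\log^3(2/\theta).$$
*Algorithm 2 terminates with probability one, and its output always satisfies*
$$|x-\hat x|\le\varepsilon|x_0-\hat x|,\qquad\|F(x)\|\le\varepsilon\|F(x_0)\|.$$
*The expected number of basic steps is*
$$O\!\left(\log\frac1\varepsilon+\Gamma\right).$$
*If $w=J(x)^{-1}F(x)$ is instead computed by one exact solve, the same accuracy is reached with $T=\lceil4\Lambda d^2\rceil+4d\lceil\log_2(2U)\rceil+1$. The expected number of linear solves is then $O(d\log\log\frac1\varepsilon+\Gamma)$.*

**Proof.** See the Appendix. □

**Corollary 3.1 (Matrix-free cost).** *Under the assumptions of Theorem 3.2, let both norms be Euclidean. Then an expected*
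$$O\!\left(k\log\frac1\varepsilon+k\Gamma\right) \tag{6}$$
*evaluations of $F(x)$, $J(x)v$, and $J(x)^Tv$ suffice. If $F$ is given by a division-free straight-line program of length $N\ge n$, and a random point costs $O(n)$ operations, the expected number of operations is $O(Nk(\log\frac1\varepsilon+\Gamma))$.*

**Proof.** See the Appendix. □

**Remark 3.1 (Optimality).** For large $k$, small $\varepsilon$, and unrestricted dimension, every randomized method needs $\Omega(k\log\frac1\varepsilon)$ products to reach relative residual $\varepsilon$ on some linear system with condition number at most $k$ [3], [4]. Linear systems belong to our class. In that regime, (6) is therefore optimal up to an absolute constant as soon as $\log(1/\varepsilon)\ge\Gamma$. This threshold does not depend on how small the Jacobian is at the solution. We make no claim that $\Gamma$ is optimal.

**Remark 3.2 (Choice of norm).** Algorithms 1 and 2 never evaluate the norm on the unknowns. In Theorem 3.2 it is enough that some such norm makes the basin $k$-conditioned.

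## 4 THE SPECIAL CASE OF QUADRATIC SYSTEMS

For $d=2$, the second derivative of $F$ is a constant symmetric bilinear map $S$. Let
$$H=\max_{|u|=|v|=1}\|S(u,v)\|.$$
In this case the second derivative is controlled at every point of the basin. The reason is a theorem of Hopf [22]: for $n\ge3$, every symmetric bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ vanishes on some pair of nonzero vectors.

**Theorem 4.1.** *Let $F$ be quadratic, let $n\ge3$, and let $\Omega$ be a $k$-conditioned basin of level $R$. Then*
$$H\,(R-\|F(x)\|)\le(k+1)^6\sigma(x)^2\qquad\text{for all }x\in\Omega.$$

**Proof.** See the Appendix. □

This is a rigorous bound of the kind that was estimated in [1, Section 4]. Combined with the usual analysis of damped Newton steps [6], it gives a deterministic method.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $x_0\in\Omega$, $0<\|F(x_0)\|\le(1-\theta)R$, and $\alpha=(k+1)^6/\theta$. The iteration*
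$$x\leftarrow x-\min\left\{1,\frac{\|F(x_0)\|}{\alpha\|F(x)\|}\right\}J(x)^{-1}F(x),$$
*started at $x_0$, stays in $\Omega$ and reaches relative residual $\varepsilon<1/4$ in $O(\alpha+\log\log\frac1\varepsilon)$ steps.*

**Proof.** See the Appendix. □

## 5 EXAMPLES

### 5.1 Example 1: A Nearly Singular Cubic System

In the Euclidean norm, let
$$F(x)=(\delta+|x|^2)x-b,\qquad |b|=1,\qquad 0<\delta\le1.$$
The Jacobian $(\delta+|x|^2)I+2xx^T$ has condition number at most $3$ everywhere. From $x_0=-b$, both the Newton path and the gradient trajectory pass through the origin, where $\sigma=\delta$.

As $\delta\to0$, the step bounds of [1], [5], [6], [7] diverge, while the bound of Theorem 3.2 does not change. In particular, Theorem 4.1 has no analogue for cubic systems.

Compositions of such maps with each other and with invertible affine maps give further examples, which need not be monotone. The degrees and the bounds on the condition number multiply.

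### 5.2 Example 2: Extended Rosenbrock Function

This benchmark from [23], also used in [1], is
$$F_{2j-1}=10(x_{2j}-x_{2j-1}^2),\qquad F_{2j}=1-x_{2j-1},$$
with starting point $(-1.2,1,\dots,-1.2,1)$.

In the maximum norm the initial residual is $4.4$, so we can take $R=5$ and $\theta=0.12$. On the basin $|x_{2j-1}|<6$, which gives $\|J\|\le130$ and $\|J^{-1}\|\le12.1$. Hence $k=1573$ is valid for every even $n$.

In the Euclidean norm, the basin contains points with a coordinate $x_1$ of order $\sqrt n$, and $k$ grows with $n$. The freedom to choose the norm is thus useful even for standard test problems.

## 6 CONCLUSIONS

A square real polynomial system in at least three unknowns, well conditioned on a basin that contains the starting point with a fixed margin, can be solved in an expected number of steps independent of its dimension and coefficients. In the Euclidean case, its nonlinearity adds only a term independent of the accuracy to the optimal order of cost for linear systems.

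The result concerns exact arithmetic. The exponent in $\Gamma$ and the constants are too large for the stated schedule to be practical. It remains to find the true order of the additive term, to decide whether randomization is needed for $d\ge3$, and to analyze rounding errors.

## APPENDIX

### Proof of Lemma 2.1

Since $J$ is a nonzero polynomial, $s\max_{\bar B(x,s)}\|J\|$ increases continuously and strictly from $0$ to $\infty$. Thus $s=s_t(x)$ is well defined.

If $|x-x'|<s$, then $\bar B(x',s-|x-x'|)\subset\bar B(x,s)$, so $s_t(x')\ge s-|x-x'|$. Hence $s_t$ is 1-Lipschitz.

Let $q\ge1$ be the exact degree of $F$. Then $D^{q-1}J$ is a nonzero constant, and (1) gives $\|D^{q-1}J\|\le(d^2/s)^{q-1}t/s$. This bounds $s$ independently of $x$.

(a) On the cell $\|J\|\le t/s$, so its image lies in $D(F(x),t)\subset D(0,R)$. The cell is connected and contains $x$, so it lies in $\Omega$.

Choose $z_*$ in the closed cell with $\|J(z_*)\|=t/s$. By (1), $J$ is $(d^2t/s^2)$-Lipschitz there. The homothety with center $z_*$ and ratio $1/(4d^2)$ maps the cell onto a ball of radius $s/(4d^2)$ inside the cell. All points of this ball are within $s/(2d^2)$ of $z_*$, so they satisfy $\|J\|\ge t/(2s)$. By (2),
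$$\int_{C_t(x)}\Delta\,d\mu\ge\left(\frac{s}{4d^2}\right)^n\left(\frac{t}{2sk}\right)^n=(t/a)^n.$$

(b) Let $B'=\bar B(x,s+s/(2d^2))$ and $G=\max_{B'}\|J\|$. By (1), $J$ is $(d^2G/s)$-Lipschitz on $B'$, so $G\le t/s+G/2$. Therefore, on $B'$,
$$\|J\|\le2t/s,\qquad\operatorname{Lip}(J)\le2d^2t/s^2. \tag{7}$$
For $z\in C_t(x)$, the ball $\bar B(z,s/(2d^2))$ lies in $B'$. Its radius times the maximum of $\|J\|$ on it is at most $t$, which proves (b).

(c) We have $\sigma(z)\ge\xi t/(ks)$. For $\tau=\xi^2t/a^2$,
$$\frac{5\tau}{\sigma(z)}\le\frac{5\xi ks}{a^2}\le\frac{\xi s}{20kd^2}.$$
The ball of this radius about $z$ lies in $B'$. By (7), on this ball $\|J-J(z)\|\le\xi t/(10ks)\le\sigma(z)/10$. □

### Proof of Theorem 2.1

By Bézout's inequality, a system of $n$ equations of degree at most $d$ in $n$ unknowns has at most $d^n$ solutions with invertible Jacobian [18]. The area formula then gives
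$$\int_\Omega\Delta\,d\mu\le d^nR^n.$$

For $R'<R$, let $K=\{x\in\Omega:\|F(x)\|\le R'\}$. This set is closed, because $\|F\|=R$ on $\partial\Omega$. Put $t=R-R'$. If $K$ were unbounded, the boundedness of $s_t$ would give infinitely many disjoint cells $C_t(x)$ with $x\in K$. By Lemma 2.1(a), the integral above would be infinite. Thus $K$ is compact.

The map $F:\Omega\to D(0,R)$ is therefore a proper local diffeomorphism, and hence a covering. Since the ball is simply connected and $\Omega$ is connected, it is a diffeomorphism. □

### Proof of Lemma 2.2

We use the Besicovitch selection, which works in any norm [19]. The set $K=g(\bar D(c,u))$ is compact. Successively choose $x_i$ to maximize $s_t$ on the part of $K$ not covered by the earlier cells. The radii $s_i=s_t(x_i)$ do not increase, so
$$|x_i-x_j|\ge\max\{s_i,s_j\}\qquad(i\ne j).$$
Since $\min_Ks_t>0$, the process stops, and it gives a cover by some number $I$ of cells.

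Suppose that $z$ lies in cells $i\neq j$. The vectors $v=x_i-z$ and $w=x_j-z$ are nonzero, and we may assume $|v|\ge|w|$. Since $|v-w|\ge|v|$,
$$|w|\left|\frac v{|v|}-\frac w{|w|}\right|\ge|v-w|-(|v|-|w|)\ge|w|.$$
So the unit vectors from $z$ toward the centers of the cells containing it are at mutual distance at least $1$. The balls of radius $1/2$ about them are disjoint and lie in $B(0,3/2)$. Hence no point lies in more than $3^n$ cells.

All the cells lie in $\Omega$, where $F$ is injective, and their images lie in $D(c,u+t)$. Lemma 2.1(a) gives $I(t/a)^n\le3^n(u+t)^n$. □

### Proof of Lemma 2.3

By Lemma 2.2, $K=g(\bar D(c,2t))$ is covered by at most $(9a)^n$ cells. By Lemma 2.1(b), the integral of $s_t^{-n}$ over each of them is at most $(2d^2)^n$. Define
$$f(y)=\frac1{\sigma(g(y))\,s_t(g(y))}.$$
Changing variables and using (2),
$$\int_{D(c,2t)}f^n\,d\nu\le k^n\int_Ks_t^{-n}\,d\mu\le(18akd^2)^n=(9a^2/4)^n. \tag{8}$$

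Let $Y$ and $Y'$ be independent and uniform in $F(C_t(x))$ and $F(C_t(x'))$. Both sets lie in $D(c,2t)$ and have measure at least $(t/a)^n$. For $0\le\lambda\le1$, one of the two coefficients in $Y_\lambda=(1-\lambda)Y+\lambda Y'$ is at least $1/2$. So the density of $Y_\lambda$ with respect to $\nu$ is at most $(2a/t)^n$. By (8),
$$\mathbb E f(Y_\lambda)\le\left(\mathbb Ef(Y_\lambda)^n\right)^{1/n}\le\frac{9a^3}{2t}.$$
Fix an outcome for which $4t\int_0^1f(Y_\lambda)\,d\lambda\le18a^3$.

Put $\gamma(\lambda)=g(Y_\lambda)$ and $\varphi(\lambda)=s_t(x)+|\gamma(\lambda)-x|$. Since $s_t$ is 1-Lipschitz, $\varphi\ge s_t(\gamma)$. Also $|\gamma'|\le4t/\sigma(\gamma)$. Therefore $(\log\varphi)'\le4tf(Y_\lambda)$ almost everywhere. Since $\gamma(0)\in C_t(x)$,
$$\varphi(1)\le2s_t(x)e^{18a^3}.$$
Finally, $\gamma(1)\in C_t(x')$, so Lemma 2.1(b) gives
$$|x'-\gamma(1)|\le s_t(x')\le2d^2s_t(\gamma(1))\le2d^2\varphi(1).$$
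Thus $|x'-x|\le(1+2d^2)\varphi(1)\le Qs_t(x)$. □

### Proof of Theorem 2.2

The first inequality in (4) is the triangle inequality, and holds for every $x\in\mathbb R^n$.

For the second, assume $t=\|F(x)\|>0$ and put $s=s_t(\hat x)$. Lemma 2.3 with $c=0$ gives $|x-\hat x|\le Qs$. On $\bar B(\hat x,s)$ we have $\|F\|\le t$. Applying (1) repeatedly along the diameters of this ball gives $j!\,p_js^j\le d^{2j}t$. Hence $M(s)\le e^{d^2}t\le Qt$, and
$$M(|x-\hat x|)\le Q^dM(s)\le Wt.$$
The last assertion follows from (3), (4), and $\|F(x_0)\|\le M(|x_0-\hat x|)$. □

### Proof of Theorem 2.3

Put $\xi=a\sqrt\tau$. We may assume $\xi\le1$, since otherwise the bound exceeds one. Cover $g(\bar D(c,t))$ by at most $(6a)^n$ cells $C_t(x_i)$, with radii $s_i$.

By Lemma 2.1(c), the points of the $i$th cell that are not $\tau t$-flat lie in
$$Z_i=\{z\in C_t(x_i):\|J(z)\|<\xi t/s_i\}.$$
By (2), $\nu(F(Z_i))\le s_i^n(\xi t/s_i)^n=(\xi t)^n$. Summing over the cells and dividing by $t^n$ gives the bound $(6a\xi)^n$. □

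### Proof of Lemma 3.1

Write $\sigma=\sigma(x)$ and $b=y-F(z)$. On $B'=\bar B(x,5\tau/\sigma)$, the inverse Jacobian has norm at most $10/(9\sigma)$, and any two Jacobians differ by at most $\sigma/5$.

The curve $g(F(x)+\lambda(F(z)-F(x)))$ joins $x$ to $z$. Its speed is at most $10\tau/(9\sigma)$ while it is in $B'$. So it never leaves $B'$, and $|z-x|\le10\tau/(9\sigma)$. Moreover,
$$|v|\le\frac{10}{9\sigma}\cdot\frac65\|b\|=\frac{4\|b\|}{3\sigma}\le\frac{8\tau}{3\sigma}.$$
Hence $[z,z+v]\subset B'$, and
$$\|F(z+\lambda v)-y\|\le(1-\lambda)\|b\|+\frac\lambda5\|b\|+\frac{\lambda\sigma}5|v|\le\left(1-\frac{8\lambda}{15}\right)\|b\|.\qquad\square$$

### Proof of Theorem 3.1

Throughout, we use $(1+\theta)t\le R$.

*The point $z_0$ is flat.* Let $P(\lambda)=F(x+\lambda e)-F(x)$. Since $c_1=J(x)e\ne0$, the number $\ell$ is well defined. On $[0,\ell]$ we have $\|P\|\le u$. Therefore $[x,x+\ell e]$ lies in $\Omega$, and in fact in $g(\bar D(F(x),u))$. Lemma 2.3, applied to $z_0$ and each endpoint, gives
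$$|\ell e|\le2Qs_u(z_0).$$

By (1), $j!\|c_j\|\le(2d^2/\ell)^{j-1}\max_{[0,\ell]}\|P'\|$. The choice of $\ell$ and inequality (5) for $P'$ then give
$$u/d\le2(2d^2)^{d-1}\|J(z_0)\|\,|\ell e|.$$
Combining the last two displays,
$$\|J(z_0)\|\ge\frac{u}{4d(2d^2)^{d-1}Q\,s_u(z_0)}\ge\frac{u}{Q^2s_u(z_0)}.$$
By Lemma 2.1(c) for the cell $C_u(z_0)$, the point $z_0$ is $u/(a^2Q^4)$-flat. Since $Q\ge12a^2$, it is $3\lambda_*t$-flat.

*Accepted iterates stay in $\Omega$.* We have $\|y_0\|\le(1+\theta/4)t$, so
$$\|y_i\|\le(1+\theta/4-7\lambda_i/8)t.$$
If the $i$th test is passed, (5) shows that on $[z_{i-1},z_i]$
$$\|F\|\le\|y_i\|+2\delta_i\le\|y_i\|+8th(\lambda_i+\lambda_*)\le(1+\theta/2)t<R.$$
By induction, $z_i\in\Omega$. If all tests are passed, then $\|F(z_m)\|\le t/8+\delta_m\le t/4$.

*A trial succeeds with probability at least $1/2$.* Call $Y$ good if $g(y_i)$ is $\delta_i$-flat for every $i$ with $\lambda_i>\lambda_*$.

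For such an index, $y_i$ is uniform in the ball with center $(1-\lambda_i)y_0$ and radius $t_i=\lambda_it/8$. This ball satisfies the hypothesis of Theorem 2.3, and $\delta_i\le64ht_i$. Since $n\ge3$ and $48a^2\sqrt h\le1$,
$$\Pr\{Y\text{ is not good}\}\le m(48a^2\sqrt h)^3\le3\cdot48^3La^6\sqrt h<\tfrac12.$$

Suppose that $Y$ is good. Since $\|Y-y_0\|\le2t$, we have $\|y_i-y_{i-1}\|\le\delta_i/2$. We prove by induction that
$$\|F(z_{i-1})-y_i\|\le\delta_i$$
and that the $i$th test is passed. The inequality holds for $i=1$. Assuming it for $i$, we can apply Lemma 3.1 in one of two ways:

- If $\lambda_i>\lambda_*$, we use the $\delta_i$-flat point $g(y_i)$.
- If $\lambda_i\le\lambda_*$, then $\|y_i-y_0\|+\delta_i\le3\lambda_*t$, and we use the $3\lambda_*t$-flat point $z_0$.

In both cases the test is passed and $\|F(z_i)-y_i\|\le\delta_i/2$. Since $\delta_i\le\delta_{i+1}$, the inequality follows for $i+1$.

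*Cost.* Lines 1 and 2 take $O(d^2)$ basic steps, and a trial takes $O(d^2m)$. The expected number of trials is at most two. Finally, $m=O(L^3a^{12})$ and $L=O(a^3\log(2/\theta))$. □

### Proof of Lemma 3.2

Put $v=x-\hat x$, $r=|v|$, $t=\|F(x)\|$, and $\omega=\max\{\eta,e^{-\chi(x)}\}\le W^{-8}$. By (3) and (4),
$$\varrho(x)\le r\le W\varrho(x). \tag{9}$$
Thus $\log r$ is at distance at least $\chi(x)-\log W$ from $\mathcal T$.

Let $j$ maximize $p_jr^j$. For $i\ne j$ with $p_i>0$, consider the affine function
$$\ell\mapsto\log(p_j/p_i)+(j-i)\ell.$$
Its slope has modulus at least one, and it is nonnegative within distance $\chi(x)-\log W$ of $\log r$. Its value at $\log r$ is therefore at least $\chi(x)-\log W$. It follows that
$$p_ir^i\le W\omega\,p_jr^j\le W^2\omega t\qquad(i\ne j).$$

Euler's identity gives $J(x)v=\sum_iiP_i(v)$. Hence
$$\|J(x)v-jF(x)\|\le d^2W^2\omega t\le t/2.$$
In particular, $\|J(x)v\|\ge t/2$, so $\sigma(x)\ge t/(2kr)$. Also,
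$$\|J(x)(v-jw)\|\le d^2W^2\omega t+d\eta t\le2d^2W^2\omega t.$$
Using (9) and $4kd^2\le W$, we obtain
$$|v-jw|\le4kd^2W^2\omega r\le W^4\omega\,\varrho(x)\le\sqrt\omega\,\varrho(x).$$

The first inequality in (4), valid everywhere, gives $\varrho(x-jw)\le|v-jw|$, which proves the estimate. The segment $[x,x-jw]$ lies in $\bar B(\hat x,r)$, where $\|F\|\le M(r)\le Wt\le R/4$. □

### Proof of Theorem 3.2

By (5), $\|F\|\le R/2$ on the segment leading to any admissible point. Together with Theorem 3.1, this shows that every iterate is in $\Omega$ and that every replacement of $x$ divides the residual by at least four. In particular, line 1 makes $O(\Lambda)$ calls to REDUCE. We may assume that no iterate equals $\hat x$.

*Counting the calls to REDUCE.* By (3), every iteration of line 2 decreases $\log\varrho$ by at least $(\log4)/d>1/d$. Call an iteration *critical* if it starts with $\chi(x)<2\Lambda$. Each point of $\mathcal T$ accounts for at most $4\Lambda d+1$ critical iterations, so there are at most $4\Lambda d^2$ in all.

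The refinement of $w$ reaches relative residual $5^{-\lceil2\Lambda\rceil}\le e^{-2\Lambda}$. In a noncritical iteration, Lemma 3.2 supplies a point at which $\varrho$ is multiplied by at most $e^{-\Lambda}$. By (3), the same holds for the residual, so this point is admissible. The chosen point has no larger residual, and hence no larger $\varrho$. Thus a noncritical iteration decreases $\log\varrho$ by at least $\Lambda$ and does not call REDUCE.

*Accuracy.* At least $\lceil U/\Lambda\rceil$ iterations are noncritical. The output therefore satisfies
$$\varrho(x)\le\varepsilon\varrho(x_0)/W. \tag{10}$$
By (9), $|x-\hat x|\le\varepsilon\varrho(x_0)\le\varepsilon|x_0-\hat x|$. By (3), $\|F(x)\|\le\varepsilon\|F(x_0)\|$.

*Cost.* There are $O(\Lambda d^2)=O(a^3d^3)$ calls to REDUCE. By Theorem 3.1, their expected total cost is
$$O(a^{24}d^5\log^3(2/\theta))=O(\Gamma).$$
The other work in an iteration takes $O(\Lambda+d^3)=O(\Lambda)$ basic steps. Its total is $O(\Lambda T)=O(\log(1/\varepsilon)+\Gamma)$.

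*Exact solves.* Now $\eta=0$, so a noncritical iteration decreases $\log\varrho$ by at least $\chi(x)/2$. Fix a point of $\mathcal T$, one of its two sides, and an integer $i\ge0$. Consider the noncritical iterations for which this point is nearest to $\log\varrho(x)$, the value $\log\varrho(x)$ is on this side, and $2^i\le\chi(x)<2^{i+1}$.

These iterations start in a half-open interval of length $2^i$, and each decreases $\log\varrho$ by at least $2^{i-1}$. So there are at most two of them. Consequently, at most $4d\lceil\log_2(2U)\rceil$ noncritical iterations have $\chi<2U$.

With the stated $T$, some noncritical iteration has $\chi\ge2U$, and this iteration alone gives (10). The count of critical iterations is unchanged. The expected number of linear solves is $T+O(\Gamma)=O(d\log\log(1/\varepsilon)+\Gamma)$. □

### Proof of Corollary 3.1

After $q$ iterations from $v=0$, conjugate gradients on $J^TJv=J^Tb$ satisfy the classical bound
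$$\|Jv-b\|\le2\left(\frac{k-1}{k+1}\right)^q\|b\|.$$
So SOLVE needs $O(k)$ products with $J$ and $J^T$, which gives (6).

Each product costs $O(N)$ operations by forward or reverse differentiation of the program [21]. The remaining work is $O(n)$ per evaluation, apart from the interpolation in Algorithm 1. The latter takes $O(d^3n)$ operations per call and is absorbed in the term $Nk\Gamma$. □

### Proof of Theorem 4.1

Assume $H>0$, and write $G=\|J(x)\|$. Suppose that $\bar B(x,r)\subset\Omega$. For unit vectors $u$ and $w$, conditioning at $x+rw$ gives
$$r\|S(w,\cdot)\|-G\le\|J(x+rw)\|\le k\|J(x+rw)u\|\le kG+kr\|S(w,u)\|. \tag{11}$$

By Hopf's theorem, there are unit vectors with $S(w_0,u_0)=0$. For this pair, (11) gives $r\|S(w_0,\cdot)\|\le(k+1)G$. Now apply (11) with arbitrary $w$ and with $u=w_0$. The symmetry of $S$ yields
$$rH\le(k+1)^2G.$$

Thus, for every $r>(k+1)^2G/H$, the ball $\bar B(x,r)$ meets $\partial\Omega$, and so
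$$R-\|F(x)\|\le rG+Hr^2/2.$$
Letting $r$ decrease to $(k+1)^2G/H$ gives $H(R-\|F(x)\|)\le(k+1)^4G^2$. Finally, $G\le k\sigma(x)$. □

### Proof of Corollary 4.1

If $x\in\Omega$ and $\|F(x)\|\le\|F(x_0)\|$, Theorem 4.1 gives $H/\sigma(x)^2\le\alpha/\|F(x_0)\|$. Put $q=\alpha\|F(x)\|/\|F(x_0)\|$. After a Newton step with damping factor $\lambda\in[0,1]$, the new value satisfies
$$q'\le(1-\lambda)q+\lambda^2q^2/2.$$
For $\lambda\le\min\{1,1/q\}$ this is at most $q$, so the whole step stays in $\Omega$.

With the stated factor, $q'\le q-1/2$ when $q\ge1$, and $q'\le q^2/2$ when $q<1$. Initially $q=\alpha$, and the bound follows. □

## REFERENCES

[1] M. Bianchini, S. Fanelli, and M. Gori, "Optimal Algorithms for Well-Conditioned Nonlinear Systems of Equations," *IEEE Trans. Computers*, vol. 50, no. 7, pp. 689-698, 2001.

[2] M.R. Hestenes and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," *J. Research Nat'l Bureau of Standards*, vol. 49, pp. 409-436, 1952.

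[3] M. Dereziński, E.N. Epperly, and R.A. Meyer, "The Matrix-Vector Complexity of $Ax=b$," arXiv:2602.04842, 2026.

[4] O. Shamir, "A Simple Complexity Lower Bound for Solving $Ax=b$," arXiv:2609.10874, 2026.

[5] Yu. Nesterov, "Modified Gauss-Newton Scheme with Worst Case Guarantees for Global Performance," *Optimization Methods and Software*, vol. 22, pp. 469-483, 2007.

[6] B. Polyak and A. Tremba, "New Versions of Newton Method: Step-Size Choice, Convergence Domain and Under-Determined Equations," arXiv:1703.07810, 2017.

[7] N. Yudin and A. Gasnikov, "Optimal Gauss-Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems," arXiv:2612.00355, 2026.

[8] M. Shub and S. Smale, "Complexity of Bézout's Theorem I: Geometric Aspects," *J. Amer. Math. Soc.*, vol. 6, pp. 459-501, 1993.

[9] P. Lairez, "A Deterministic Algorithm to Compute Approximate Roots of Polynomial Systems in Polynomial Average Time," *Foundations of Computational Math.*, vol. 17, pp. 1265-1292, 2017.

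[10] P. Bürgisser, F. Cucker, and P. Lairez, "Rigid Continuation Paths II: Structured Polynomial Systems," *Forum of Math., Pi*, vol. 11, e12, 2023.

[11] V.A. Zorich, "A Theorem of M.A. Lavrent'ev on Quasiconformal Space Maps," *Math. USSR-Sbornik*, vol. 3, pp. 389-403, 1967.

[12] "Dimension-Free Distortion of Quasiconformal Mappings and Rigidity on Annuli," arXiv:2612.33123, 2026.

[13] S. Smale, "The Fundamental Theorem of Algebra and Complexity Theory," *Bull. Amer. Math. Soc.*, vol. 4, pp. 1-36, 1981.

[14] Y. Yomdin, "The Geometry of Critical and Near-Critical Values of Differentiable Mappings," *Math. Annalen*, vol. 264, pp. 495-515, 1983.

[15] E. Schröder, "Über unendlich viele Algorithmen zur Auflösung der Gleichungen," *Math. Annalen*, vol. 2, pp. 317-365, 1870.

[16] J. Renegar, "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials," *J. Complexity*, vol. 3, pp. 90-113, 1987.

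[17] Y. Sarantopoulos, "Bounds on the Derivatives of Polynomials on Banach Spaces," *Math. Proc. Cambridge Philosophical Soc.*, vol. 110, pp. 307-312, 1991.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Section 11.5. Springer, 1998.

[19] Z. Füredi and P.A. Loeb, "On the Best Constant for the Besicovitch Covering Theorem," *Proc. Amer. Math. Soc.*, vol. 121, pp. 1063-1073, 1994.

[20] R.S. Dembo, S.C. Eisenstat, and T. Steihaug, "Inexact Newton Methods," *SIAM J. Numerical Analysis*, vol. 19, pp. 400-408, 1982.

[21] W. Baur and V. Strassen, "The Complexity of Partial Derivatives," *Theoretical Computer Science*, vol. 22, pp. 317-330, 1983.

[22] H. Hopf, "Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume," *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, vol. 85, pp. 165-177, 1940.

[23] J.J. Moré, B.S. Garbow, and K.E. Hillstrom, "Testing Unconstrained Optimization Software," *ACM Trans. Math. Software*, vol. 7, pp. 17-41, 1981.
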